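# Muon Learns Minimax-Robust Classifiers under Label-Independent Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan et al. (2026) observed that models trained with Muon withstand corrupted inputs better than models trained with Adam or SGD. As support, they proved that Muon has the larger logit margin in a linear model with multi-component features. We ask which corruptions this classifier actually withstands. White noise is not the answer: in their model, whenever Muon has a larger margin than gradient descent (GD), it is strictly less accurate under white noise of every variance. Instead, Muon is nearly optimal against label-independent corruptions of *unknown distribution*, when error is the expected number of classes ranked above the true one. First, on every regular class hierarchy, at every training time and corruption energy, Muon is within a factor of 19 of the best classifier, linear or not. Second, constant-factor optimality extends, late in training, to irregular hierarchies and to Gaussian features with any covariance of at least logarithmic effective dimension. Finally, in the original model, dithering Muon's logits attains the sharp minimax constant, while Adam and GD lose a factor proportional to the block size.

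## 1 Introduction

Muon replaces a gradient matrix by its polar factor (Jordan et al., 2024). Ruan et al. (2026) study its effect on robustness in a model with $m$ blocks of $n$ classes. Each class has a shared feature of strength $a$ and a private feature of strength $b$. They show that the logit margin and the effective rank at matched loss both decrease in one imbalance ratio $\rho\ge1$. Muon has $\rho=\sqrt{1+a^2n/b^2}$, which is smaller than the ratios of Adam and of GD, unless GD is run to an extremely small loss.

Their analysis never corrupts an input. Moreover, both of its criteria are best at $\rho=1$, which is the limit of GD, so neither singles out Muon's value. This suggests a question.

> Is there a kind of input corruption against which Muon's classifier is the best possible one?

We show that there is. Let the corruption be any random vector that is independent of the label and has energy at most $E$. This includes coloured noise, heavy-tailed noise and universal adversarial perturbations. We count the wrong classes that score at least as high as the true class, and call the expectation the **rank error**.

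First, we prove that Muon's worst-case rank error is within a universal constant of the minimax value on regular hierarchies. The constant does not depend on the depth, branching, feature strengths, training time or energy (Theorem 1).

Second, we remove symmetry. For any separable features, Muon's loss of optimality is bounded by the squared ratio of the mean singular value to the spectral margin. This ratio is bounded for broad families of irregular hierarchies and Gaussian features (Theorem 2). For power-law spectra, GD is polynomially worse even at convergence (Theorem 3).

Finally, we return to the original model (Theorems 4 and 5). For fixed $a\le b$ and $m=\Theta(n)\to\infty$, the worst-case rank error per unit energy is as follows.

| Best classifier | Dithered Muon | Muon | Adam | GD at loss $\ge n^{-O(1)}$ |
|---|---|---|---|---|
| $\sim 1/(2b^2)$ | $\sim 1/(2b^2)$ | $\sim 1/b^2$ | $\sim n/(a+b)^2$ | $\Omega(n)$ |

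> On hierarchical and Gaussian features, Muon is nearly minimax against corruption of unknown distribution. It pays for this with accuracy under white noise, and the logit margin does not reveal the trade.

## 2 Related Work

**Robustness of Muon.** The two-level model and its trajectories come from Ruan et al. (2026). Yan et al. (2026) bound the spectral growth of Muon's weights in adversarial training. Li et al. (2026) study output perturbations through a margin-to-spread ratio, and show that one GD step can beat one Muon step in an isotropic associative memory. Xu (2026) derives the polar factor as the minimax solution of a one-step curvature surrogate. We know of no earlier result that compares Muon with the best possible classifier on corrupted inputs.

**Implicit bias.** Fan et al. (2025) prove that spectral descent and Muon maximize the spectral-norm margin, and that sign descent and Adam maximize the max-norm margin. Proposition 3 is a continuous-time version of their argument, with weight decay added. The spectral margin alone does not give Theorem 1, which needs Muon's margins at every level of the hierarchy.

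**Universal perturbations.** These were introduced by Moosavi-Dezfooli et al. (2017), and Khrulkov and Oseledets (2018) construct them from leading singular vectors. Dohmatob (2020) gives classifier-independent lower bounds through total variation, a device we also use.

**Minimax detection.** Power-constrained worst-case noise is a classical subject (Kassam and Poor, 1985; Shamai and Verdú, 1992). Our lattice corruption and our dither adapt ideas from its binary theory. On regular hierarchies, Muon's classifier has the form of the square-root measurement in quantum detection (Eldar and Forney, 2001), whose optimality concerns a different problem.

## 3 Preliminaries

**Training.** There are $C\ge2$ equally likely classes with features $F=[x_1,\dots,x_C]\in\mathbb R^{d\times C}$. For $W\in\mathbb R^{C\times d}$, define

$$\gamma_{cj}(W)=(e_c-e_j)^\top Wx_c,\qquad \mathcal L_c=\log\Big(1+\sum_{j\ne c}e^{-\gamma_{cj}}\Big),\qquad \mathcal L=\frac1C\sum_c\mathcal L_c,$$

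and let $\gamma_{\min}(W)=\min_{c\ne j}\gamma_{cj}(W)$. Following Ruan et al., the optimizers are flows started at $W=0$:

$$\dot W^{\rm GD}=-\nabla\mathcal L,\qquad \dot W^{\rm Muon}=-\operatorname{spec}(\nabla\mathcal L),\qquad \dot W^{\rm Adam}=-\operatorname{sgn}(\nabla\mathcal L).$$

Here $\operatorname{spec}(U\Sigma V^\top)=UV^\top$ for the compact SVD. In Theorems 2 and 3 these fields may be discontinuous. There we allow any absolutely continuous path whose velocity maximizes $\langle-\nabla\mathcal L,\cdot\rangle$ almost everywhere, over the unit ball of the operator norm (Muon) or the max norm (Adam). Weight decay $\omega$ adds $-\omega W$ to the velocity. We write $W_\epsilon$ for the first point with loss $\epsilon$.

**Corruption.** A corruption is a random vector $\xi$ independent of the label $c$, and its energy is $\mathbb E\|\xi\|^2$. A classifier is any measurable, possibly randomized, map $f:\mathbb R^d\to\mathbb R^C$. Its rank error is

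$$\mathcal R(f,\xi)=\mathbb E\,\#\{j\ne c: f_j(x_c+\xi)\ge f_c(x_c+\xi)\}.$$

The worst-case error, the minimax error and the **fragility** are

$$\mathcal R_E(f)=\sup_{\mathbb E\|\xi\|^2\le E}\mathcal R(f,\xi),\qquad \mathcal R_E^*=\inf_f\mathcal R_E(f),\qquad \kappa(f)=\sup_{E>0}\frac{\mathcal R_E(f)}{E}.$$

Rescaling $W$ does not change these quantities. When $\gamma_{\min}(W)>0$, the **dithered** classifier $\widetilde W$ adds to each logit an independent uniform variable on $[0,\gamma_{\min}(W)]$.

By Markov's inequality, top-$k$ error is at most $\mathcal R/k$. We use rank because worst-case top-1 error is large for everyone. Taking $\xi=x_{c'}$ with an independent uniform $c'$ forces top-1 error at least $(1-1/C)/2$, by the symmetry between $c$ and $c'$.

## 4 Robustness: Muon vs. All Classifiers

### 4.1 Regular Hierarchies

**Assumption 1 (Hierarchical features).** The classes are the leaves of a rooted tree of depth $L$, in which each node at level $\ell-1$ has $n_\ell\ge2$ children. With $\pi_\ell(c)$ the level-$\ell$ ancestor of $c$,

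$$x_c=(a_1e_{\pi_1(c)},\dots,a_Le_{\pi_L(c)}),\qquad a_\ell\ge0,\quad a_L>0.$$

**Theorem 1 (Minimax robustness of Muon).** Under Assumption 1, for all $t>0$ and $E>0$,

$$\mathcal R_E\big(W^{\rm Muon}(t)\big)\le 19\,\mathcal R_E^*.$$

The same holds for every iterate after initialization of full-batch discrete Muon with exact orthogonalization. The step sizes may be any positive numbers, the momentum may be any value in $[0,1)$, and decoupled weight decay may use any shrinkage factors in $[0,1]$.

The competitor in $\mathcal R_E^*$ may be nonlinear and may depend on $E$. Muon uses one linear classifier for all energies.

### 4.2 Features without Symmetry

Let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. The spectral margin and the mean singular value are

$$\gamma_{\rm op}=\max_{\|W\|_{\rm op}\le1}\gamma_{\min}(W),\qquad \bar\sigma=\frac{\|F\Pi\|_*}{C-1}.$$

**Theorem 2 (Robustness without symmetry).** If $\gamma_{\rm op}>0$, then for every $E>0$,

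$$\limsup_{t\to\infty}\mathcal R_E\big(W^{\rm Muon}(t)\big)\le\min\Big\{\frac{E}{\gamma_{\rm op}^2},\ 7\Big(\frac{\bar\sigma}{\gamma_{\rm op}}\Big)^2\mathcal R_E^*\Big\}.$$

With weight decay $\omega=\gamma_{\rm op}/(4\log 2C)$, four times this bound holds at every $t\ge16\log^2(2C)/\gamma_{\rm op}$. Moreover:

1. **Gaussian features.** Let $x_c\sim N(0,\Lambda)$ be independent, where $\Lambda\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Put
$$T=\sum_{k\le C}\sqrt{\lambda_k}+\Big(C\sum_{k>C}\lambda_k\Big)^{1/2}.$$
There is a universal $K_0$ such that, if $T\ge K_0\sqrt{\lambda_1}\log C$, then with probability at least $1-3/C$ we have $\gamma_{\rm op}\ge T/(16\sqrt C)$ and $\bar\sigma\le64\gamma_{\rm op}$.

2. **Arbitrary shared components.** Let $x_c=(y_c,be_c)$ with $b>0$ and any $Y=[y_1,\dots,y_C]$, and put $\nu=\|Y\|_*/(bC)$. Then $\gamma_{\rm op}\ge b$ and $\bar\sigma\le(1+2\nu)b$. For $E\le b^2C/4$, with $\Phi$ the standard normal distribution function,
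$$\frac{2\Phi(-\sqrt\nu)(1-1/C)}{1+4\nu}\cdot\frac{E}{2b^2}\le\mathcal R_E^*\le\limsup_{t\to\infty}\mathcal R_E\big(\widetilde W^{\rm Muon}(t)\big)\le\frac{E}{2b^2}.$$

Thus dithered Muon attains the sharp constant when $\nu\to0$ and $C\to\infty$.

Part 2 covers irregular trees whose leaves have equal depth and whose internal nodes have strengths at most $b$. Suppose every internal node has at least two children and every parent of leaves has at least $n$. The level $i$ steps above these parents has at most $C2^{-i}/n$ nodes. By Cauchy–Schwarz, it contributes at most $bC2^{-i/2}/\sqrt n$ to $\|Y\|_*$. Hence $\nu\le3.5/\sqrt n$.

For power-law spectra, the other optimizers fall far short.

**Theorem 3 (Separation at convergence).** Fix $1<\alpha<2$. Let $d=C$, and draw Gaussian features with $\Lambda=O\operatorname{diag}(k^{-\alpha})O^\top$, where $O$ is Haar orthogonal. With probability tending to one as $C\to\infty$, there is a Gaussian corruption $\xi$ of energy $\operatorname{polylog}C$ such that:

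1. $\mathcal R(W_\epsilon^{\rm GD},\xi)\ge C/32$ for every $\epsilon\in(0,1]$, and $\mathcal R(W^{\rm Adam}(t),\xi)\ge C/32$ for all large $t$.
2. $\mathcal R(W^{\rm Muon}(t),\xi)\le C^{\alpha-1}\operatorname{polylog}C$ for all large $t$.

Some hypothesis on the features is necessary, and symmetry alone is not enough.

**Proposition 1 (Classes on a circle).** Let $x_c=(\cos\frac{2\pi c}C,\sin\frac{2\pi c}C,be_c)$ with $0<b\le C^{-3}$ and $C\ge3$. Muon has fragility $\Omega(C^4)$ at every $t>0$, while some linear classifier has fragility at most $C^2/2$.

## 5 A Case Study of the Two-Level Model

### 5.1 The Model and Its Trajectories

Take $L=2$, $(n_1,n_2)=(m,n)$ and $(a_1,a_2)=(a,b)$ with $a,b>0$. Let $R\in\{0,1\}^{m\times C}$ be the block-membership matrix, and define

$$P_f=I-R^\top R/n,\qquad P_c=\Pi-P_f,\qquad s=\sqrt{a^2n+b^2},\qquad \rho_M=s/b,$$

$$Q_f=[0,P_f],\qquad Q_c=[aP_cR^\top,bP_c]/s,\qquad W_\rho=Q_f/b+\rho Q_c/s.$$

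Then $W_\rho F=P_f+\rho P_c$. The margins are $1$ within a block and $q_\rho=1+(\rho-1)/n$ across blocks. We use three facts from the appendix of Ruan et al. (2026), valid for all $a,b>0$.

- **(F1)** Muon is a positive multiple of $W_{\rho_M}$, and $\Pi W^{\rm Adam}(t)=2t[P_cR^\top,\Pi]$.
- **(F2)** GD equals $uW_{v/u}$, where $u$ increases from $0$ to $\infty$ and $v(0)=0$. With $y=(v-u)/n$,
$$\frac{dv}{du}=\frac{m\rho_M^2}{e^y+m-1},\qquad e^{\mathcal L}=1+(n-1)e^{-u}+n(m-1)e^{-u-y}.$$
- **(F3)** At fixed loss, the margin and the effective rank of the logits strictly decrease in $\rho\ge1$.

### 5.2 Theoretical Results

**Theorem 4 (Fragility of the three optimizers).** For $\rho\ge1$, let $\Psi(\rho)=\max\{1,\rho/\rho_M\}^2/q_\rho^2$.

1. We have $\Psi(\rho)\le b^2\kappa(W_\rho)\le\Psi(\rho)+1/m$, and the unique minimizer of $\Psi$ is $\rho_M$.
2. Fix $0<a\le b$ and let $m=\Theta(n)\to\infty$. Uniformly in $\epsilon\in(0,\log C)$,
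$$\kappa(W_\epsilon^{\rm Muon})\sim\frac1{b^2},\qquad \kappa(W_\epsilon^{\rm Adam})\sim\frac n{(a+b)^2},\qquad \kappa(W_\epsilon^{\rm GD})=\Omega\Big(\frac{n\log^2n}{\log^2(C/\epsilon)}\Big).$$
3. If instead $a=b\sqrt{mn}$ and $m=\Theta(n)\to\infty$, then $\kappa(W_\epsilon^{\rm Muon})\le2/(mb^2)$, while $\kappa(W_\epsilon^{\rm GD})=\Omega(1/b^2)$ for every $\epsilon\le1$.

Part 1 singles out Muon's ratio. In part 2, $\nu=a/(b\sqrt n)\to0$ and $\gamma_{\min}/\|W\|_{\rm op}=b$ throughout Muon's training. Theorem 2 and Lemma 2 therefore give the first two entries of the table in the introduction. In part 3, GD loses a factor of order $m$ even as $\epsilon\to0$, although it then has the larger margin and effective rank.

Part 1 also shows that the amount of spectral flattening matters. Write $\Pi F^\top=U\Sigma V^\top$. The classifier $U\Sigma^pV^\top$ is a multiple of $W_\rho$ with $\rho=\rho_M^{1+p}$, and Muon is the case $p=0$. Take $m=n$. For $0<p\le1$ and $a=b$, its fragility is $\Omega(n^p)$ times Muon's. For $-1\le p<0$ and $a=bn$, the factor is $\Omega(n^{\min\{1,3|p|\}})$. So no other exponent in $[-1,1]$ satisfies Theorem 1 with any constant.

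The next result concerns ordinary top-1 accuracy.

**Theorem 5 (Accuracy under Gaussian noise).** Let $\xi\sim N(0,\operatorname{diag}(\tau_1^2I_m,\tau_2^2I_C))$.

1. Suppose $\tau_1=\tau_2>0$. At every loss where Muon has a larger margin than GD, GD has strictly higher accuracy.
2. Fix $0<a\le b$ and $\delta\in(0,1)$, let $m=\Theta(n)\to\infty$, and put $E_0=b^2C/(2\log C)$. Muon's accuracy tends to one, uniformly over such noises of energy at most $(1-\delta)E_0$. One such noise of energy at most $(1+\delta)E_0$ drives the accuracy of every classifier to zero.
3. In the regime of part 2, one such noise of energy $m$ drives to zero the accuracy of Adam, and of GD at any loss $\epsilon\ge n^{-O(1)}$.

### 5.3 Proof Sketch

**Step 1: Find a hard corruption.** Consider Gaussian noise of fixed energy. The average squared Mahalanobis distance between classes is smallest when the noise covariance is proportional to $(F\Pi F^\top)^{1/2}$. The linear discriminant for this noise is $\operatorname{spec}(\Pi F^\top)$, which is Muon's direction. Restricting the noise to subtrees gives one lower bound for each level.

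**Step 2: Show that no corruption is much harder.** A label-independent corruption adds the same logit vector $\eta=W\xi$ for every true class. Each misranked pair requires a large entry of $\eta$, and $\|\eta\|\le\|W\|_{\rm op}\|\xi\|$ limits the number of large entries. Charging pairs to entries handles all levels together, with no loss in the depth.

**Step 3: Attack the other optimizers.** Adam and GD amplify block directions, so a cheap perturbation lifts whole blocks above the true class.

## 6 Conclusion

Muon's linear classifier is nearly minimax against label-independent corruption on regular hierarchies, and on broad families of features without symmetry. In the model of Ruan et al., this gives a polynomial advantage in error on corrupted inputs. The same model shows that a larger logit margin can accompany lower accuracy under white noise.

The results concern linear classifiers, one feature vector per class, and additive corruptions, and we report no experiments. Adam is modelled by sign descent, which depends on the basis. Without symmetry, our guarantee needs either long training or weight decay. Extending the theory to hidden layers remains open.

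## Appendix A. Notations

Let $p_0=\Phi(-1)>0.158$ and $G=F^\top F$. The overlap of two probability laws is $\int\min(d\mu,d\mu')$. The rows of $W$ are $w_c$. With $\operatorname{soft}$ the columnwise softmax,

$$-\nabla\mathcal L(W)=\tfrac1C\big(I-\operatorname{soft}(WF)\big)F^\top.$$

We use the following standard facts (Vershynin, 2018).

- **(G1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(G2)** For a standard Gaussian $C\times d$ matrix $\Gamma$, we have $\mathbb E\|\Gamma\operatorname{diag}(h)\|_{\rm op}\le\|h\|_2+\sqrt C\|h\|_\infty$.
- **(G3)** Let $g_k,g_k'$ be independent standard Gaussians, and let $\beta_k\ge0$ have sum $H>0$. By Bernstein's inequality, $\sum_k\beta_kg_k(g_k-g_k')\ge H/2$ except with probability $2\exp(-c_0H/\|\beta\|_\infty)$, where $c_0>0$ is universal.

## Appendix B. Proofs of Theorems

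### B.1 Proof of Theorem 1

**Step 1: The trajectory and its margins.**

**Proposition 2 (Muon stays on a ray).** Suppose $G$ is invertible and lies in a commutative algebra $\mathcal A$ of symmetric matrices. Suppose $\mathcal A$ contains $I$ and $\mathbf 1\mathbf 1^\top$ and is closed under entrywise functions. Then the Muon flow and the iterates in Theorem 1 are positive multiples of $Q=\Pi G^{-1/2}F^\top$. Moreover, $QQ^\top=\Pi$ and $QF=\Pi G^{1/2}$.

Let $N_\ell=n_1\cdots n_\ell$ and $N_0=1$. Let $J_\ell$ be the projector that averages over the leaves below each level-$\ell$ node, and put $P_k=J_k-J_{k-1}$. Two distinct classes *split at level $\ell$* if $\ell$ is the first level at which their ancestors differ.

The span of $J_0,\dots,J_L$ consists of the matrices with constant diagonal whose other entries depend only on the split level. It satisfies the hypotheses of Proposition 2, and it contains $G=\sum_{\ell\ge1} a_\ell^2(C/N_\ell)J_\ell$. So it suffices to analyze $Q$, for which

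$$QF=\sum_{k=1}^L\sigma_kP_k,\qquad \sigma_k^2=\sum_{i\ge k}a_i^2\frac C{N_i}.$$

For a pair split at level $\ell$, we have $(J_k)_{cc}-(J_k)_{jc}=(N_k/C)\mathbf 1\{k\ge\ell\}$. Its margin in either order is therefore

$$\gamma_\ell=\frac1C\Big(\sigma_\ell N_\ell+\sum_{k>\ell}\sigma_k(N_k-N_{k-1})\Big)>0.$$

These margins are nonincreasing, because $\gamma_\ell-\gamma_{\ell+1}=(\sigma_\ell-\sigma_{\ell+1})N_\ell/C\ge0$.

Each class has $r_\ell=C/N_{\ell-1}-1$ others that split from it at level $\ell$ or deeper. Define

$$M=\max_\ell\ r_\ell\min\Big\{1,\frac{2E}{C\gamma_\ell^2}\Big\}.$$

**Step 2: $\mathcal R_E^*\ge p_0M$.** Apply Lemma 1 to the groups of leaves below the level-$(\ell-1)$ nodes. Then $r=r_\ell$ and $P=\sum_{k\ge\ell}P_k$, and

$$\|FP\|_*=\sum_{k\ge\ell}\sigma_k\operatorname{rank}P_k=\operatorname{tr}(QFP).$$

By Lemma 1(b), $\bar\sigma_P$ is the mean margin of $Q$ within these groups, so $\bar\sigma_P\le\gamma_\ell$. Lemma 1(d) now gives $\mathcal R_E^*\ge p_0r_\ell\min\{1,2E/(C\gamma_\ell^2)\}$ for every $\ell$.

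**Step 3: $\mathcal R_E(Q)\le3M$.** Call level $\ell$ *large* if $r_\ell>M$. Since $r_\ell$ decreases, each class has at most $M$ others that split from it at levels that are not large. These contribute at most $M$ to the rank error. At a large level, the definition of $M$ forces

$$r_\ell\le \frac{MC\gamma_\ell^2}{2E}.$$

Fix a value of $\xi$ and put $\eta=Q\xi$. An unordered pair split at level $\ell$ is misranked in at most one order, and only if $|\eta_c-\eta_j|\ge\gamma_\ell$. Charge each misranked pair at a large level to an endpoint $j$ with $|\eta_j|\ge\gamma_\ell/2$.

If $\ell$ is the smallest level among the pairs charged to $j$, their number is at most $r_\ell\le2MC\eta_j^2/E$. Sum over $j$, divide by $C$, and use $\mathbb E\|\eta\|^2\le E$. The large levels contribute at most $2M$.

Since $3/p_0<19$, the theorem follows. ∎

### B.2 Proof of Theorem 2

**Step 1: The general bound.**

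**Proposition 3 (Margins of steepest descent).** Fix a matrix norm whose maximal margin $\gamma=\max_{\|W\|\le1}\gamma_{\min}(W)$ is positive. Along the normalized steepest descent flow for this norm, $\|W(t)\|\le t$ and $\gamma_{\min}(W(t))\ge\gamma t-C\log C$. With weight decay $\omega=\gamma/(4\log2C)$, we have $\gamma_{\min}(W(t))/\|W(t)\|\ge\gamma/2$ for all $t\ge\gamma/\omega^2$.

Together with Lemma 2, this gives $\limsup_t\mathcal R_E\le\min\{C-1,E/\gamma_{\rm op}^2\}$. Under weight decay it gives four times this bound. Lemma 1 with a single group gives

$$\gamma_{\rm op}\le\bar\sigma,\qquad \mathcal R_E^*\ge p_0\min\{C-1,\,2E/\bar\sigma^2\}.$$

The general claims follow because $1/p_0<7$.

**Step 2: Gaussian features.** Both $\gamma_{\rm op}$ and $\bar\sigma$ are rotation invariant, so we may write $(x_c)_k=\sqrt{\lambda_k}\,\Gamma_{ck}$ with $\Gamma$ standard Gaussian. Split $F$ into its first $C$ rows and a remainder of rank at most $C$. Then

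$$\|F\|_*\le\sum_{k\le C}\sqrt{\lambda_k}\,\|\Gamma_{\cdot k}\|+\sqrt C\Big(\sum_{k>C}\lambda_k\|\Gamma_{\cdot k}\|^2\Big)^{1/2}.$$

The right side has mean at most $T\sqrt C$ and is $T$-Lipschitz in $\Gamma$. By (G1), $\bar\sigma\le2T\sqrt C/(C-1)\le4T/\sqrt C$ except with probability $e^{-C/2}\le1/C$.

We now construct a separator. Let $S=\sum_{k>C}\lambda_k$, and set $h_k=1$ for $k\le C$.

- If $0<C\lambda_{C+1}\le S$, set $h_k=\sqrt{C\lambda_k/S}$ for $k>C$.
- Otherwise set $h_k=0$ for $k>C$. In this case $\sqrt{CS}\le C\sqrt{\lambda_{C+1}}\le\sum_{k\le C}\sqrt{\lambda_k}$.

In both cases $\|h\|_\infty\le1$, $\|h\|_2^2\le2C$ and $\sum_kh_k\sqrt{\lambda_k}\ge T/2$. Take $W=\Gamma\operatorname{diag}(h)$. By (G1) and (G2), $\|W\|_{\rm op}\le4\sqrt C$ except with probability $1/C$. Its margins are

$$\gamma_{cj}(W)=\sum_kh_k\sqrt{\lambda_k}\,\Gamma_{ck}(\Gamma_{ck}-\Gamma_{jk}).$$

For large enough $K_0$, (G3) and a union bound make them all at least $T/4$, except with probability $1/C$. Hence $\gamma_{\rm op}\ge T/(16\sqrt C)$ and $\bar\sigma\le64\gamma_{\rm op}$.

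**Step 3: Shared components.** The matrix $[0,I]$ shows that $\gamma_{\rm op}\ge b$. Also $\|F\Pi\|_*\le\|Y\|_*+b(C-1)$, which bounds $\bar\sigma$. The upper bound for dithered Muon follows from Proposition 3 and Lemma 2.

For the lower bound, take $\xi=(\zeta,b\varepsilon/2)$. Here $\varepsilon$ is a vector of independent signs, and $\zeta\sim N(0,b(Y\Pi Y^\top)^{1/2})$ is independent of it. The energy is at most $b^2C(\nu+1/4)$.

For classes $c\ne j$, the private coordinates have overlap $1/4$: their common outcomes are those in which coordinates $c$ and $j$ both equal $b/2$. Since $\|Y\Pi\|_*/(C-1)\le2\nu b$, Lemma 1(c) applied to $Y$ with $\theta=b$ shows that the shared coordinates have mean overlap at least $2\Phi(-\sqrt\nu)$.

The overlap of product laws is at least the product of the overlaps. By Lemma 1(a), every classifier satisfies

$$\mathcal R(f,\xi)\ge\frac{C-1}{8}\cdot2\Phi(-\sqrt\nu).$$

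Using $\xi$ with probability $E/(b^2C(\nu+1/4))$, and zero otherwise, proves the bound. ∎

### B.3 Proof of Theorem 3

Constants may depend on $\alpha$, and $C$ is large.

**Step 1: A separator with short rows.** Work in the eigenbasis of $\Lambda$, where $(x_c)_k=k^{-\alpha/2}\Gamma_{ck}$. With probability $1-o(1)$, all $|\Gamma_{ck}|\le\sqrt{6\log C}$. Then $\|x_c\|\le D$ for a deterministic $D=O(\sqrt{\log C})$.

Let $k_0$ be a large constant times $\log C$. Set $V_{ck}=2k^{\alpha/2}\Gamma_{ck}/k_0$ for $k\le k_0$, and $V_{ck}=0$ otherwise. By (G3), $\gamma_{\min}(V)\ge1$ with probability $1-o(1)$. The rows of $V$ have norm at most $B=O(\log C)$.

Put $B'=16B\sqrt{\log C}$. Call an ordered pair *good* for $W$ if $\gamma_{cj}>0$ and $\gamma_{cj}\ge\|w_c-w_j\|/B'$.

**Step 2: GD has at least $C^2/5$ good pairs.** Let $\tau=\log(C/\epsilon)$, so that $\mathcal L(\tau V)\le\epsilon$. By convexity, $\|W(t)-\tau V\|_F$ does not increase while $\mathcal L(W(t))\ge\epsilon$. Hence $\|W_\epsilon\|_F\le2\tau B\sqrt C$, and

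$$\sum_{c,j}\|w_c-w_j\|^2\le8\tau^2B^2C^2.$$

So at most $C^2/8$ ordered pairs have $\|w_c-w_j\|>8\tau B$.

At least half the classes have $\mathcal L_c\le2\epsilon$, and hence $\sum_{j\ne c}e^{-\gamma_{cj}}\le7\epsilon$. For each of them, at most $7\sqrt C$ indices $j$ have $\gamma_{cj}<\tau/2$. Thus at least $C^2/3$ pairs have $\gamma_{cj}\ge\tau/2$, and at least $C^2/3-C^2/8>C^2/5$ pairs are good.

**Step 3: Adam has only good pairs.** In the original basis the separator is $VO^\top$. By concentration on the sphere, its entries are at most $B\sqrt{6\log C/C}$ in absolute value, with probability $1-o(1)$. Proposition 3 for the max norm gives, for large $t$,

$$\gamma_{\min}(W)\ge\frac{\sqrt C\,\|W\|_{\max}}{2B\sqrt{6\log C}}.$$

Since $\|w_c-w_j\|\le2\sqrt C\|W\|_{\max}$, every pair is good.

**Step 4: The corruption.** The part of $x_c$ beyond the first $k_1$ eigendirections has squared norm $O(k_1^{1-\alpha}\log C)$. Choose $k_1=\operatorname{polylog}C$ so that its norm is at most $1/(2B')$. Let $\xi$ be Gaussian with variance $4D^2$ on each of these $k_1$ directions and zero on the others. Its energy is $\operatorname{polylog}C$.

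For a good pair, the remaining directions contribute at most $\gamma_{cj}/2$ to the margin. The first $k_1$ coordinates of $w_c-w_j$ therefore have norm at least $\gamma_{cj}/(2D)$. So $(w_j-w_c)^\top\xi$ has standard deviation at least $\gamma_{cj}$, and the pair is misranked with probability at least $p_0$. This gives $\mathcal R\ge p_0C/5\ge C/32$ for GD and Adam.

Finally, $T\ge C^{1-\alpha/2}$, so Theorem 2 gives $\gamma_{\rm op}^{-2}\le256C^{\alpha-1}$. This proves the bound for Muon. ∎

### B.4 Proof of Theorem 4

**Step 1: Reduce fragility to singular values and margins.**

**Proposition 4 (Two-level fragility).** Suppose $W=\Pi W$ and $WW^\top=\mu_f^2P_f+\mu_c^2P_c$ with $\mu_f,\mu_c>0$. Suppose the margins are $u>0$ within blocks and $q\ge u$ across blocks. Then

$$\frac{\max\{\mu_f,\mu_c\}^2}{q^2}\le\kappa(W)\le\frac{\max\{\mu_f,\mu_c\}^2}{q^2}+\frac{\mu_f^2}{mu^2}.$$

For $W_\rho$, the parameters $(\mu_f,\mu_c,u,q)$ equal $(1/b,\rho/s,1,q_\rho)$. This gives the bounds in part 1. Since $q_\rho$ and $\rho/q_\rho$ both increase strictly, $\Psi$ decreases on $[1,\rho_M]$ and increases afterwards.

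**Step 2: Muon and Adam.** In part 2 we have $q_{\rho_M}\to1$, which gives Muon's fragility. By (F1), Adam ranks classes as $[P_cR^\top,\Pi]$ does. This matrix has parameters $(1,\sqrt{n+1},b,a+b)$, which gives Adam's fragility.

**Step 3: GD.** By (F2),

$$n\frac{dy}{du}=\frac{m\rho_M^2}{e^y+m-1}-1.$$

Hence $y$ increases from zero and stays below $\log(1+ma^2n/b^2)$. Also $1<v/u\le\rho_M^2$. Write $z=y/u$, so that $\rho=1+nz$ and $q_\rho=1+z$.

For part 2, suppose $n$ is large enough that $a^2n/b^2\ge2$. While $y\le\log m$, the right side above is at least $\rho_M^2/2-1\ge a^2n/(4b^2)$. Thus $y\ge\min\{a^2u/(4b^2),\log m\}$. At loss $\epsilon$ we have $\epsilon\le e^\epsilon-1\le Ce^{-u}$, so $u\le\log(C/\epsilon)$. Therefore

$$z\ge\min\Big\{\frac{a^2}{4b^2},\frac{\log m}{\log(C/\epsilon)}\Big\},\qquad \Psi(\rho)\ge\frac{n^2}{\rho_M^2}\Big(\frac z{1+z}\Big)^2.\tag{1}$$

Since $\rho_M^2=\Theta(n)$ and $\log(C/\epsilon)=\Omega(\log n)$, part 2 follows.

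For part 3, $q_{\rho_M}\ge\rho_M/n\ge\sqrt m$, which gives the bound for Muon. For GD with $\epsilon\le1$, (F2) gives $u\ge\log((n-1)/2)$, while $y\le\log(1+m^2n^2)$. So $z=O(1)$ and $\Psi(\rho)\ge(1+z)^{-2}=\Omega(1)$. ∎

### B.5 Proof of Theorem 5

**Step 1: White noise.** All features have the same norm. Given an input $x$, the posterior probabilities are therefore strictly ordered by the entries of $h=\Pi F^\top x=(bQ_f+sQ_c)x$. For $1\le\rho\le\rho_M^2$,

$$(s^2/\rho)W_\rho x=h+\theta k,\qquad k=Q_fx,\qquad \theta=b(\rho_M^2/\rho-1)\ge0.$$

Let $\theta<\theta'$, and let $j,j'$ be the corresponding maximizers, which are almost surely unique. If $j\ne j'$, then

$$h_j+\theta k_j>h_{j'}+\theta k_{j'},\qquad h_{j'}+\theta'k_{j'}>h_j+\theta'k_j.$$

Multiplying these by $\theta'$ and $\theta$ and adding gives $h_j>h_{j'}$. So whenever two ratios give different predictions, the larger ratio selects the more probable class.

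They do differ on an open set. The vectors $Q_fx/b$ and $Q_cx/s$ range independently over the images of $P_f$ and $P_c$. Take $\rho_0$ strictly between the two ratios. Let block 1 lead block 2 by $1$ in the second vector, and let the top entry of block 2 lead that of block 1 by $\rho_0$ in the first. Put all other blocks far below. The two ratios then select different blocks, and this persists under small changes of $x$.

Hence accuracy strictly increases on $[1,\rho_M^2]$. By (F3), Muon has the larger margin exactly when $\rho_{\rm GD}>\rho_M$, and Appendix B.4 gives $\rho_{\rm GD}\le\rho_M^2$. This proves part 1.

**Step 2: The threshold.** Normalize Muon to $Q=Q_f+Q_c$, whose margins are at least $b$. By symmetry, all entries of $\eta=Q\xi$ have the same variance, which is at most $(1-\delta)b^2/(2\log C)$. An error requires $\max_j\eta_j\ge(1-\delta/4)b$ or $\eta_c\le-\delta b/4$. By the Gaussian tail bound and a union bound, both probabilities tend to zero.

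For the converse, take $\tau_1^2=\sqrt n$ and $\tau_2^2=(1+\delta/2)b^2/(2\log C)$. The energy is at most $(1+\delta)E_0$ for large $n$. Deleting the shared signal changes each class-conditional law by $O(n^{-1/4})$ in total variation. After this deletion, the Bayes rule selects the largest private coordinate. The true coordinate tends to $b$ in probability, while the largest other coordinate tends to $b\sqrt{1+\delta/2}$. So the Bayes accuracy tends to zero.

**Step 3: Adam and GD.** Take $\tau_1=1$ and $\tau_2=0$, and let $\zeta\sim N(0,I_m)$ be the noise on the shared coordinates. Up to a common shift, Adam adds $\zeta_g$ to the logits of block $g$, against a cross-block margin of $a+b$. Similarly, $W_\rho$ adds $(a\rho/s^2)\zeta_g$, against a margin of $q_\rho$.

For GD with $\epsilon\ge n^{-O(1)}$, (1) gives $z=\Omega(1)$, so $s^2q_\rho/(a\rho)=O(1)$. In both cases, a correct prediction requires the true block's noise to be within $O(1)$ of $\max_g\zeta_g$. This has probability tending to zero. ∎

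## Appendix C. Proofs of Supporting Propositions

### C.1 Proof of Proposition 2

The matrices $\Pi$ and $G^{\pm1/2}$ lie in $\mathcal A$ and commute, which gives both identities. At $W=\tau Q$, the logit matrix lies in $\mathcal A$. So does its entrywise exponential, which commutes with $\mathbf 1\mathbf 1^\top$ and therefore has constant column sums.

Hence $H=I-\operatorname{soft}(WF)$ lies in $\mathcal A$. It is the Laplacian of a complete graph with positive weights, so it is positive semidefinite with kernel spanned by $\mathbf 1$. Thus

$$-\nabla\mathcal L(\tau Q)=\tfrac1C(HG^{1/2})Q,$$

where $HG^{1/2}$ is symmetric, annihilates $\mathbf 1$, and is positive definite on $\mathbf 1^\perp$. Every positive combination of such matrices has polar factor $Q$. Induction proves the discrete claim, and $W(t)=tQ$ solves the flow.

This solution is unique. At every $W$, the matrix $I-\operatorname{soft}(WF)$ has rank $C-1$ by the Perron–Frobenius theorem, and $F$ has full column rank. The gradient therefore has constant rank, so its polar factor is smooth. ∎

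### C.2 Proof of Proposition 1

Symmetric circulant matrices satisfy the hypotheses of Proposition 2. Here $G=b^2I+(C/2)P$, where $P_{cj}=(2/C)\cos(2\pi(c-j)/C)$ is a projector. The margin of $Q$ between neighbouring classes is

$$\gamma=b+\big(\sqrt{C/2+b^2}-b\big)\frac2C\Big(1-\cos\frac{2\pi}C\Big)=O(C^{-5/2}).$$

The corruption $\gamma Q^\top e_j$ has energy at most $\gamma^2$ and rank error at least $1/C$. Hence $\kappa(Q)=\Omega(C^4)$.

Now use the nearest-mean rule on the first two coordinates, which is linear. It misranks a pair at cyclic distance $k$ only if $\|\xi\|\ge\sin(\pi k/C)\ge2k/C$. The number of misranked classes is at most $2\lfloor C\|\xi\|/2\rfloor\le C^2\|\xi\|^2/2$. ∎

### C.3 Proof of Proposition 3

Let $W^*$ attain $\gamma$, and put $\phi=C\mathcal L$. Every margin satisfies $e^{-\gamma_{cj}}\le e^\phi-1$.

Without weight decay, $\|W(t)\|\le t$, and almost everywhere

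$$\dot\phi\le C\langle\nabla\mathcal L,W^*\rangle\le-\gamma\sum_c(1-e^{-\mathcal L_c})\le-\gamma(1-e^{-\phi}).$$

So $\log(e^\phi-1)$ decreases at rate at least $\gamma$, from a value below $C\log C$. This proves the first claim.

With weight decay, $\|W(t)\|\le1/\omega$. Put $U=W^*/\omega$, so that $\mathcal L(U)\le Ce^{-\gamma/\omega}$. By convexity,

$$\dot{\mathcal L}\le\omega\langle\nabla\mathcal L,U-W\rangle\le-\omega\big(\mathcal L(W)-\mathcal L(U)\big).$$

For $t\ge\gamma/\omega^2$, this gives $\phi\le2C^2e^{-\gamma/\omega}\le1/2$, and hence $e^\phi-1\le4C^2e^{-\gamma/\omega}$. Therefore $\gamma_{\min}\ge\gamma/\omega-2\log2C=\gamma/(2\omega)$. ∎

### C.4 Proof of Proposition 4

Let $\eta=W\xi$, so that $\|P_f\eta\|^2/\mu_f^2+\|P_c\eta\|^2/\mu_c^2\le\|\xi\|^2$. Over unordered pairs, the sum of $(\eta_c-\eta_j)^2$ is $n\|P_f\eta\|^2$ within blocks and $C\|\eta\|^2$ in total. Each pair is misranked in at most one order, and only if $|\eta_c-\eta_j|$ reaches its margin. Thus

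$$\mathcal R(W,\xi)\le\mathbb E\Big[\frac{\|P_f\eta\|^2}{mu^2}+\frac{\|\eta\|^2}{q^2}\Big],$$

which gives the upper bound.

For the lower bound, let $S$ be one block and $\mu=\mu_c$, or let $S$ contain one class from each block and $\mu=\mu_f$. In both cases $WW^\top\mathbf 1_S=\mu^2\Pi\mathbf 1_S$. The corruption $\xi=q\mu^{-2}W^\top\mathbf 1_S$ gives $\eta=q\Pi\mathbf 1_S$, which misranks every pair with $c\notin S$ and $j\in S$. Hence

$$\mathcal R(W,\xi)\ge\frac{|S|(C-|S|)}C=\|\Pi\mathbf 1_S\|^2=\frac{\mu^2\|\xi\|^2}{q^2}.\qquad∎$$

## Appendix D. Proofs of Supporting Lemmas

**Lemma 1 (A Gaussian corruption).** Partition the classes into groups of size $r+1\ge2$. Let $P$ project onto the vectors that sum to zero on each group. Put $k=\operatorname{rank}P=Cr/(r+1)$ and $\bar\sigma_P=\|FP\|_*/k$.

- **(a)** For all $f$ and $\xi$, $C\mathcal R(f,\xi)$ is at least the sum, over unordered pairs, of the overlaps of the laws of $x_c+\xi$ and $x_j+\xi$.
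- **(b)** The mean of $\gamma_{cj}(W)$ over ordered pairs within groups is $\operatorname{tr}(WFP)/k$, which is at most $\|W\|_{\rm op}\bar\sigma_P$.
- **(c)** For $\theta>0$, the noise $N(0,\theta(FPF^\top)^{1/2})$ has energy $\theta k\bar\sigma_P$. Its mean overlap within groups is at least $2\Phi(-\sqrt{\bar\sigma_P/(2\theta)})$.
- **(d)** If $\bar\sigma_P>0$, then $\mathcal R_E^*\ge p_0r\min\{1,2E/(k\bar\sigma_P^2)\}$.

*Proof.* At every input, at least one of $f_j\ge f_c$ and $f_c\ge f_j$ holds. Integrating against the minimum of the two laws proves (a).

There are $k(r+1)/2$ unordered pairs within groups, and over these pairs

$$\sum(e_c-e_j)(e_c-e_j)^\top=(r+1)P.$$

Since $\gamma_{cj}+\gamma_{jc}=(e_c-e_j)^\top WF(e_c-e_j)$, this proves (b).

For (c), the energy is the trace of the covariance. Each within-group difference $x_c-x_j$ lies in the range of the covariance. Let $d_{cj}$ be its Mahalanobis length. The displayed identity shows that $d_{cj}^2$ has mean $2\bar\sigma_P/\theta$. The overlap is $2\Phi(-d_{cj}/2)$, which is convex in $d_{cj}^2$, so Jensen's inequality applies.

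For (d), take $\theta=\bar\sigma_P/2$. The energy is $k\bar\sigma_P^2/2$, and (a) and (c) give $\mathcal R\ge p_0r$ for every classifier. Use this noise with probability $\min\{1,2E/(k\bar\sigma_P^2)\}$, and zero otherwise. ∎

**Lemma 2 (A spectral certificate).** If $\gamma=\gamma_{\min}(W)>0$, then

$$\kappa(W)\le\frac{\|W\|_{\rm op}^2}{\gamma^2},\qquad \kappa(\widetilde W)\le\frac{\|W\|_{\rm op}^2}{2\gamma^2}.$$

*Proof.* Fix $\xi$, put $\eta=W\xi$, and let $D=\eta_j-\eta_c$ for an unordered pair. The number of orders in which $W$ misranks the pair is at most $\mathbf 1\{|D|\ge\gamma\}\le D^2/\gamma^2$.

With dither, $D$ is replaced by $D+V$, where $V$ has density $(\gamma-|v|)_+/\gamma^2$. By symmetry, assume $D\ge0$. Then

$$\mathbb P(|D+V|\ge\gamma)=\mathbb P(V\ge\gamma-D)\le\frac{D^2}{2\gamma^2}.$$

Finally, $\frac1C\sum_{c<j}(\eta_j-\eta_c)^2=\|\Pi\eta\|^2\le\|W\|_{\rm op}^2\|\xi\|^2$. Taking expectations over $\xi$ proves both bounds. ∎
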